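\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm, right=3cm, bottom=3cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\renewcommand{\H}{\mathrm{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Best constants in the stability of LSI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best constant in the $H^1$ stability of the Gaussian logarithmic Sobolev inequality, over measures whose Laplace transform is at most $e^{K|\theta|^2/2}$. In every dimension it is $(K\ln K-K+1)/(K-1)^2$ for $K<1$, $1/2$ for $K=1$, and $1/K$ for $K\ge 8$. For $1<K<8$ we obtain two-sided bounds. Without the tail assumption, the deficit dominates the R\'enyi divergence of any order $0<r\le 1/8$ from the nearest optimizer, with the best constant $1$.
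\end{abstract}
\maketitle

\section{Introduction}

Let $\gamma_s$ be the centered Gaussian measure on $\R^n$ with covariance $s\,\mathrm{Id}$, and let $\gamma=\gamma_1$. Denote by $\cP$ the set of probability measures $\mu=f\gamma$ with $\sqrt f\in H^1(\gamma)$. The logarithmic Sobolev inequality (LSI) of Gross \cite{Gr} states that
$$
\delta(\mu):=\frac12\I(\mu)-\H(\mu)=\frac12\int\frac{|\nabla f|^2}{f}\,d\gamma-\int f\ln f\,d\gamma\ge0 .
$$
Equality holds exactly for the translates $\gamma^a=\gamma(\cdot-a)$ \cite{Ca}. Dolbeault, Esteban, Figalli, Frank, and Loss \cite{DEFFL} found a constant $\beta>0$, independent of $n$, such that
\begin{equation}\label{L2}
\delta(\mu)\ge\beta\inf_{a,c}\int|\sqrt f-ce^{a\cdot x}|^2d\gamma .
\end{equation}

Brigati, Dolbeault, and Simonov \cite{BDS1} asked whether a stronger norm can be controlled, possibly under a restriction on $\mu$. Indrei \cite{In} showed that $H^1$ stability does require a restriction, and that a fourth moment bound gives $\|\sqrt f-1\|_{H^1(\gamma)}=O(\delta^{1/4})$ for centered measures. The estimate with the optimal exponent is
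\begin{equation}\label{H1}
\delta(\mu)\ge\frac{\kappa}{2}\,\I(\mu).
\end{equation}
By the Gaussian Poincar\'e inequality, it implies $\|\sqrt f-1\|^2_{H^1(\gamma)}\le\frac{3}{2\kappa}\delta(\mu)$. In the notation of \cite{In} it reads $\pi\delta_*(u)\ge\kappa\int|\nabla u|^2e^{-\pi|x|^2}dx$.

A moment bound can imply \eqref{H1} only if it is of Gaussian strength (Remark \ref{nec}). We therefore consider \emph{$K$-sub-Gaussian} measures, that is,
\begin{equation}\label{sg}
\int e^{\theta\cdot x}d\mu\le e^{K|\theta|^2/2}\qquad\text{for all }\theta\in\R^n .
\end{equation}
Such a measure is centered and has covariance at most $K\,\mathrm{Id}$. The condition involves only one-dimensional marginals, is stable under products, and allows a disconnected support. Let $\kappa_n(K)$ be the largest $\kappa$ for which \eqref{H1} holds for all $K$-sub-Gaussian $\mu\in\cP$, and set
$$
g(s)=\frac{s\ln s-s+1}{(s-1)^2},\qquad g(1)=\frac12 .
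$$
Let $K_*=4.92\ldots$ be the root in $(1,\infty)$ of $\ln K=2(1-1/K)$.

\begin{theorem}\label{main}
Let $n\ge1$.

\noindent 1. If $0<K\le1$, then $\kappa_n(K)=g(K)$, and $\gamma_K$ gives equality in \eqref{H1}. In particular, the constant in the LSI is halved for $1$-sub-Gaussian measures:
$$
\H(\mu)\le\frac14\I(\mu).
$$

\noindent 2. If $K\ge8$, then
$$
\kappa_n(K)=\frac1K .
$$

\noindent 3. If $K>1$, then
$$
\frac1{K+1}\le\kappa_n(K)\le\frac1K,\qquad \limsup_{n\to\infty}\kappa_n(K)<g(K).
$$
If $1<K<K_*$, then moreover
\begin{equation}\label{mid}
\limsup_{n\to\infty}\kappa_n(K)\le1-\frac{(\ln K)^2}{4(\ln K-1+1/K)}<\frac1K .
\end{equation}
\end{theorem}

Thus $\gamma_K$ is extremal in every dimension if and only if $K\le1$. For $K\ge8$ the best constant is produced by a vanishing mass which escapes to infinity. We do not determine $\kappa_n(K)$ for $1<K<8$.

The method also gives a best constant when \eqref{sg} is dropped. From now on we identify a measure with its Lebesgue density. The R\'enyi divergence of order $r\in(0,1)$ is
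$$
D_r(\nu\|\mu)=-\frac1{1-r}\ln\int\nu^r\mu^{1-r}dx .
$$

\begin{theorem}\label{renyi}
Let $n\ge1$ and $0<r\le\frac18$. Every $\mu=f\gamma\in\cP$ satisfies
\begin{equation}\label{ren}
\delta(\mu)\ge\inf_{a\in\R^n}D_r(\gamma^a\|\mu),
\end{equation}
and the right side cannot be multiplied by a constant larger than $1$. Consequently,
\begin{equation}\label{seven}
\inf_{a,c}\int|\sqrt f-ce^{a\cdot x}|^2d\gamma\le1-e^{-7\delta(\mu)} .
\end{equation}
For $1/K_*<r<1$, inequality \eqref{ren} is false.
\end{theorem}

Inequality \eqref{seven} contains \eqref{L2} with $\beta=\frac17$. Unlike \eqref{L2}, it remains informative when the deficit is large.

Both theorems use a localized form of the LSI. For $\mu\in\cP$ and a Borel function $\phi:\R^n\to[-\infty,\infty)$, put
$$
\J(\mu)=4\int|\nabla\sqrt\mu|^2dx,\qquad M_K(\phi)=\ln\sup_{a\in\R^n}\int e^{\phi(x)}\gamma_K(x-a)\,dx .
$$

\begin{theorem}\label{loc}
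If $K\ge8$, $\mu\in\cP$, and $\phi\in L^1(\mu)$, then
\begin{equation}\label{locineq}
\int\phi\,d\mu\le\frac{K-1}{2K}\big(\J(\mu)-2n\big)+\frac n2\ln K+M_K(\phi).
\end{equation}
Equality holds for $\mu=\gamma$ and $\phi=-\frac{K-1}{2K}|x|^2$.
\end{theorem}

As $K\to\infty$, \eqref{locineq} becomes the dual form of the Euclidean LSI, in which $e^\phi$ is integrated over all of $\R^n$. In \eqref{locineq} only the mass of $e^\phi$ in the best Gaussian window is counted, and the constant is still sharp.

The closest earlier result is due to Fathi, Indrei, and Ledoux \cite[Theorem 1]{FIL}. They proved that if $\eta\in\cP$ is centered and satisfies the Poincar\'e inequality $\operatorname{Var}_\eta\varphi\le\lambda\int|\nabla\varphi|^2d\eta$ for smooth $\varphi$, then
\begin{equation}\label{fil}
\delta(\eta)\ge\frac{g(\lambda)}2\,\I(\eta).
\end{equation}
A sub-Gaussian measure need not satisfy any Poincar\'e inequality. Nevertheless, \eqref{fil} can be transferred to such measures.

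\begin{lemma}\label{transfer}
Let $K\ge1$ and $0<\kappa<1/K$. If
$$
\kappa\le g\Big(\frac{1-\kappa}{1-\kappa K}\Big),
$$
then $\kappa_n(K)\ge\kappa$ for every $n$.
\end{lemma}

The lemma is sharp at $K=1$, but it never reaches the value $1/K$. The loss is removed in the proof of Theorem \ref{loc}. There we take a ground state $v$ for the potential $\phi$ and place a Gaussian window where it captures the most mass of a power of $v$. This choice makes the windowed measure sub-Gaussian, and the non-sharp inequality for that measure yields the sharp inequality for $\mu$.

Earlier estimates of the form \eqref{H1} include that of Indrei and Marcon \cite{IM}, under two-sided bounds on $D^2\ln f$. Brigati, Dolbeault, and Simonov obtained \eqref{H1} with $\kappa=\kappa(\varepsilon,C)$ when $\iint e^{\varepsilon|x-y|^2}d\mu\,d\mu\le C$; see \cite{BDS2} and \cite[Section 3.2.2]{BDS3}. For fixed $\varepsilon$ this double integral grows exponentially with $n$ even for $\mu=\gamma$, whereas \eqref{sg} does not see the dimension. Dovetta and Serra \cite{DS} recently proved that the best constant for $L^2$ stability is attained. The use of distant small masses as obstructions to stability goes back to Kim \cite{Ki} and to Eldan, Lehec, and Shenfeld \cite{ELS}, and our examples are variants of theirs.

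Three classical ideas also enter the proofs: obtaining a spectral gap from a second variation of the entropy \cite{Ro}, localizing a ground state with a translated window \cite{Li}, and integrating $\Delta v/v$ against a test measure \cite{DV}.

\section{Proofs}

A probability density $\eta$ is in $\cP$ exactly when $\J(\eta)$ and $m_2(\eta)=\int|x|^2d\eta$ are finite. In that case $h(\eta)=-\int\eta\ln\eta\,dx$ converges absolutely. The entropy and Fisher information relative to $\gamma_s$ are
\begin{equation}\label{id}
\begin{aligned}
\H(\eta|\gamma_s)&=-h(\eta)+\frac{m_2(\eta)}{2s}+\frac n2\ln(2\pi s),\\
\I(\eta|\gamma_s)&=\int\Big|\nabla\ln\eta+\frac xs\Big|^2d\eta=\J(\eta)-\frac{2n}s+\frac{m_2(\eta)}{s^2}.
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{euc}
\delta(\eta)=\frac12\J(\eta)+h(\eta)-n-\frac n2\ln(2\pi).
\end{equation}

We use three properties of $M_K$. First, Jensen's inequality gives, for bounded $\phi$,
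\begin{equation}\label{gibbs}
\int\phi\,d\eta\le\H\big(\eta|\gamma_K(\cdot-a)\big)+M_K(\phi),\qquad a\in\R^n .
\end{equation}
Second, the substitution $a=K\theta$ shows that
\begin{equation}\label{lap}
M_K\Big(\ln\frac{\mu}{\gamma_K}\Big)=\sup_\theta\Big(\ln\int e^{\theta\cdot x}d\mu-\frac K2|\theta|^2\Big),
\end{equation}
which is zero when $\mu$ is $K$-sub-Gaussian.

Third, an upper bound on $\int\phi\,d\mu-M_K(\phi)$ which holds for all smooth bounded $\phi$ holds for all $\phi\in L^1(\mu)$. Indeed, for a bounded $\phi$ and a mollifier $\zeta$ we have $e^{\phi*\zeta}\le e^\phi*\zeta$, hence $M_K(\phi*\zeta)\le M_K(\phi)$. For general $\phi$, the truncations $\phi_j=\max(-j,\min(\phi,j))$ satisfy $e^{\phi_j}\le e^\phi+e^{-j}$. In both steps the integrals against $\mu$ converge by dominated convergence.

Finally,
\begin{equation}\label{g}
g(s)=\int_0^1\frac{1-t}{1+t(s-1)}\,dt,\qquad
g(s)-\frac1{s+1}=\frac{s}{(s-1)^2}\Big(\ln s-2\,\frac{s-1}{s+1}\Big).
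\end{equation}
Hence $g$ is decreasing, and $g(s)-\frac1{s+1}$ has the sign of $s-1$.

\begin{proof}[Proof of Lemma \ref{transfer}]
Set $\alpha=1-\kappa$, $t=\kappa K\in(0,1)$, and $\lambda=\alpha/(1-t)$. By \eqref{id}, every $\eta\in\cP$ satisfies
\begin{equation}\label{split}
\H(\eta)-\frac\alpha2\I(\eta)=t\,\H(\eta|\gamma_K)-E(\eta),\qquad
E(\eta):=\frac\alpha2\J(\eta)+(1-t)h(\eta)+C_0,
\end{equation}
where $C_0$ depends only on $n,\kappa,K$. The second moments cancel by the choice of $t$, so $E$ is invariant under translations. We claim that for bounded $\phi$ and all $\mu\in\cP$,
\begin{equation}\label{claim}
t\int\phi\,d\mu-E(\mu)\le t\,M_K(\phi).
\end{equation}

Fix $\varepsilon>0$ and consider, on $\cP$, the functional
$$
\Phi(\eta)=t\int\phi\,d\eta-\varepsilon\,m_2(\eta)-E(\eta).
$$
We first show that it has a maximizer. By \eqref{euc} and the LSI for dilates of $\eta$, the quantity $\frac\lambda4\J+h$ is bounded below. Thus $E\ge\frac\alpha4\J-C$, and $\J$ and $m_2$ are bounded along a maximizing sequence $\eta_k$. By Rellich's theorem and tightness, a subsequence of $\sqrt{\eta_k}$ converges to some $\sqrt\eta$ in $L^2(dx)$, almost everywhere, and weakly in $H^1(dx)$. Both $\J$ and $m_2$ are lower semicontinuous, so $\eta\in\cP$.

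To pass to the limit in $h$, take $b>0$ small. The Sobolev inequality and interpolation give $\eta_k\to\eta$ in $L^{1+b}(dx)$. The bound on $m_2$ gives $\int(1+|x|)|\eta_k-\eta|\,dx\to0$, and then $\int|\eta_k-\eta|^{1-b}dx\to0$ by H\"older's inequality. Since $|s\ln s|\le C(s^{1-b}+s^{1+b})$, it follows that $h(\eta_k)\to h(\eta)$. Hence $\eta$ maximizes $\Phi$.

Next, let $\varphi$ be smooth and bounded with bounded gradient, and suppose $\int\varphi\,d\eta=0$. For small $s$, the measures $\eta_\pm=(1\pm s\varphi)\eta$ belong to $\cP$, and
\begin{align*}
\frac{\J(\eta_+)+\J(\eta_-)}2&=\J(\eta)+s^2\int\frac{|\nabla\varphi|^2}{1-s^2\varphi^2}\,d\eta,\\
\frac{h(\eta_+)+h(\eta_-)}2&=h(\eta)-\frac{s^2}2\int\varphi^2d\eta+O(s^4).
\end{align*}
The other terms of $\Phi$ are affine in the measure. Therefore $\Phi(\eta_+)+\Phi(\eta_-)\le2\Phi(\eta)$ gives, as $s\to0$,
$$
\int\varphi^2d\eta\le\lambda\int|\nabla\varphi|^2d\eta .
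$$
By truncation, $\eta$ satisfies the Poincar\'e inequality with constant $\lambda$.

Let $\bar\eta$ be the centered translate of $\eta$. Apply \eqref{gibbs} with $a$ equal to the barycenter of $\eta$, and then \eqref{split}:
$$
\Phi(\eta)-t\,M_K(\phi)\le t\,\H(\bar\eta|\gamma_K)-E(\bar\eta)=\frac\kappa2\I(\bar\eta)-\delta(\bar\eta).
$$
The right side is nonpositive by \eqref{fil}, because $\kappa\le g(\lambda)$. Thus $\Phi(\mu)\le tM_K(\phi)$ for every $\mu\in\cP$, and letting $\varepsilon\to0$ proves \eqref{claim}.

As explained above, \eqref{claim} extends to $\phi\in L^1(\mu)$. If $\mu$ is $K$-sub-Gaussian, choose $\phi=\ln(\mu/\gamma_K)$. Then \eqref{lap} and \eqref{split} give $\H(\mu)\le\frac\alpha2\I(\mu)$, which is \eqref{H1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}]
Set $\alpha=1-1/K\ge\frac78$ and $\tau=\frac92$. We first apply Lemma \ref{transfer} with $\tau$ in place of $K$ and with $\kappa=\frac{11}{56}$. Its hypotheses hold because
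$$
\kappa\tau=\frac{99}{112}<1,\qquad\frac{1-\kappa}{1-\kappa\tau}=\frac{90}{13}<7,\qquad g(7)=\frac{7\ln7-6}{36}>\frac15>\kappa .
$$
Hence
\begin{equation}\label{aux}
\H(\eta)\le\frac12\cdot\frac{45}{56}\,\I(\eta)\qquad\text{for all $\tau$-sub-Gaussian }\eta\in\cP .
\end{equation}

We may assume that $\phi$ is smooth and bounded. For an open ball $B$, let
$$
\Lambda_B=\sup\Big\{\int\phi v^2dx-2\alpha\int|\nabla v|^2dx:\ v\in H^1_0(B),\ \int v^2dx=1\Big\}.
$$
Compactly supported functions are dense in $H^1(dx)$, so
$$
\int\phi\,d\mu-\frac\alpha2\J(\mu)\le\sup_B\Lambda_B .
$$
It therefore suffices to prove
\begin{equation}\label{eig}
\Lambda_B\le M_K(\phi)+\frac n2\ln K-\alpha n .
\end{equation}

The supremum defining $\Lambda_B$ is attained at the principal Dirichlet eigenfunction $v\in C^\infty(\overline B)$, which satisfies
\begin{equation}\label{pde}
2\alpha\Delta v+\phi v=\Lambda_Bv,\qquad v>0\quad\text{in }B .
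\end{equation}
By Hopf's lemma, $v$ is comparable to $d(x)=\operatorname{dist}(x,\partial B)$. Extend $v$ by zero and set
$$
p=\frac{2(\tau-1)}\tau=\frac{14}9 .
$$
The convolution $w=v^p*\gamma_\tau$ is continuous and vanishes at infinity, so it attains its maximum. Translating $\phi$ and $B$ together changes neither side of \eqref{eig}. We may thus assume that the maximum is at the origin.

Define the probability density
$$
\eta=\frac{v^p\gamma_\tau}{w(0)} .
$$
Since $p>1$, the function $d^{p-2}$ is integrable on $B$, and hence $\eta\in\cP$. Completing the square gives
$$
\int e^{\theta\cdot x}d\eta=e^{\tau|\theta|^2/2}\,\frac{w(\tau\theta)}{w(0)}\le e^{\tau|\theta|^2/2}.
$$
Thus $\eta$ is $\tau$-sub-Gaussian, and \eqref{aux} applies to it.

The function $\eta/v$ is continuous, vanishes on $\partial B$, and has gradient $O(d^{p-2})$. We can therefore integrate by parts without a boundary term:
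\begin{align*}
4\int\frac{\Delta v}v\,d\eta&=4\int\nabla\ln v\cdot(\nabla\ln v-\nabla\ln\eta)\,d\eta\\
&=\int|2\nabla\ln v-\nabla\ln\eta|^2d\eta-\J(\eta).
\end{align*}
From $\nabla\ln\eta=p\nabla\ln v-x/\tau$ and the choice of $p$,
$$
2\nabla\ln v-\nabla\ln\eta=\frac{\nabla\ln\eta+x}{\tau-1}.
$$
Multiplying \eqref{pde} by $\eta/v$ and integrating, we obtain
$$
\Lambda_B=\int\phi\,d\eta-\frac\alpha2\J(\eta)+\frac{\alpha}{2(\tau-1)^2}\,\I(\eta).
$$

By \eqref{id}, every $\nu\in\cP$ satisfies
\begin{equation}\label{conv}
\H(\nu|\gamma_K)-\frac\alpha2\J(\nu)=\H(\nu)-\frac\alpha2\I(\nu)+\frac n2\ln K-\alpha n .
\end{equation}
Combine this with \eqref{gibbs} for $a=0$, and note that $1-(\tau-1)^{-2}=\frac{45}{49}$. The result is
$$
\Lambda_B\le M_K(\phi)+\frac n2\ln K-\alpha n+\Big[\H(\eta)-\frac\alpha2\cdot\frac{45}{49}\,\I(\eta)\Big].
$$
Since $\alpha\cdot\frac{45}{49}\ge\frac{45}{56}$, the bracket is nonpositive by \eqref{aux}. This proves \eqref{eig}.

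For $\phi=-\frac\alpha2|x|^2$ one has $M_K(\phi)=-\frac n2\ln K$. With $\mu=\gamma$, both sides of \eqref{locineq} are then equal to $-\alpha n/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\noindent 1. For $s>0$ we have $\H(\gamma_s)=\frac n2(s-1-\ln s)$ and $\I(\gamma_s)=n(s-1)^2/s$, so
\begin{equation}\label{gauss}
\delta(\gamma_s)=\frac{g(s)}2\,\I(\gamma_s).
\end{equation}
Letting $s\uparrow K$ shows that $\kappa_n(K)\le g(K)$.

Lemma \ref{transfer} with $K=1$ and $\kappa=\frac12$ gives the reverse inequality at $K=1$. That is, $\H\le\frac14\I$ for $1$-sub-Gaussian measures.

Now let $K<1$ and let $\mu\in\cP$ be $K$-sub-Gaussian. Its dilate by $K^{-1/2}$ is $1$-sub-Gaussian, so
\begin{equation}\label{scaled}
\H(\mu|\gamma_K)\le\frac K4\,\I(\mu|\gamma_K),\qquad m_2(\mu)\le nK .
\end{equation}
Put $\alpha=1-g(K)$. By \eqref{id},
$$
\H(\mu)-\frac\alpha2\I(\mu)=\H(\mu|\gamma_K)-\frac\alpha2\I(\mu|\gamma_K)+b\,\big(m_2(\mu)-nK\big),
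$$
where
$$
b=\frac{1-K}{2K^2}\big(\alpha(1+K)-K\big).
$$
The additive constant in this identity is fixed by taking $\mu=\gamma_K$ and using \eqref{gauss}. By \eqref{g}, $\alpha\ge\frac K{1+K}\ge\frac K2$. Hence $b\ge0$, and \eqref{scaled} shows that the right side is nonpositive.\\

\noindent 2. Let $K\ge8$. Take $\phi=\ln(\mu/\gamma_K)$ in Theorem \ref{loc}, and use \eqref{lap} and \eqref{conv}. For every $\mu\in\cP$ this gives
\begin{equation}\label{defect}
\frac{\I(\mu)}{2K}\le\delta(\mu)+\sup_\theta\Big(\ln\int e^{\theta\cdot x}d\mu-\frac K2|\theta|^2\Big).
\end{equation}
In particular $\kappa_n(K)\ge1/K$.

We prove the opposite inequality for every $K>1$. Let $\sigma\in\cP$ be even, bounded, and compactly supported. Set
\begin{equation}\label{ex}
\varepsilon=\frac{1-1/K}{\|\sigma/\gamma_K\|_\infty},\qquad\mu=(1-\varepsilon)\gamma+\varepsilon\sigma .
\end{equation}
Then $\mu$ is even and $\mu\le\gamma+(1-1/K)\gamma_K$. With $z=|\theta|^2/2$,
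$$
\int e^{\theta\cdot x}d\mu-1=\int(\cosh(\theta\cdot x)-1)\,d\mu\le e^z-1+\Big(1-\frac1K\Big)(e^{Kz}-1).
$$
Since $K(e^z-1)\le e^{Kz}-1$, the right side is at most $e^{Kz}-1$. Thus $\mu$ is $K$-sub-Gaussian.

Convexity gives $\I(\mu)\le\varepsilon\I(\sigma)$. The superadditivity of $s\ln s$, together with $(1-\varepsilon)\ln(1-\varepsilon)\ge-\varepsilon$, gives $\H(\mu)\ge\varepsilon(\H(\sigma)+\ln\varepsilon-1)$. Consequently
\begin{equation}\label{test}
1-\kappa_n(K)\ge\frac{2\H(\mu)}{\I(\mu)}\ge\frac{2(\H(\sigma)+\ln\varepsilon-1)}{\I(\sigma)} .
\end{equation}

Fix an even bounded $\sigma_0\in\cP$ supported in the unit ball, and take
$$
\sigma=\tfrac12\sigma_0(\cdot-Re_1)+\tfrac12\sigma_0(\cdot+Re_1).
$$
As $R\to\infty$,
$$
\H(\sigma)=\frac{R^2}2+O(1),\qquad\I(\sigma)=R^2+O(1),\qquad\ln\varepsilon=-\frac{R^2}{2K}+O(R).
$$
Therefore \eqref{test} yields $\kappa_n(K)\le1/K$.\\

\noindent 3. The bound $\kappa_n(K)\le1/K$ has just been proved. For $\kappa=\frac1{K+1}$ we have $\frac{1-\kappa}{1-\kappa K}=K$, and $\kappa\le g(K)$ by \eqref{g}. Lemma \ref{transfer} then gives $\kappa_n(K)\ge\frac1{K+1}$.

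For the remaining assertions we place the small mass on a thin shell. Fix $s>1$ and $\chi\in C_c^\infty((-2,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. In \eqref{ex} take
$$
\sigma=\frac{\chi_n^2\gamma_s}{Z_n},\qquad\chi_n(x)=\chi\Big(\frac{|x|^2-sn}{n^{3/4}}\Big),\qquad Z_n=\int\chi_n^2\,d\gamma_s .
$$
As $n\to\infty$, we have $Z_n\to1$ by Chebyshev's inequality, and $|\nabla\chi_n|=O(n^{-1/4})$. On the support of $\sigma$, $|x|^2=sn+o(n)$. Using $\H(\sigma)\ge\int\ln(\gamma_s/\gamma)\,d\sigma$, we find
\begin{align*}
\H(\sigma)&\ge\frac n2(s-1-\ln s)+o(n),\qquad \I(\sigma)=n\frac{(s-1)^2}s+o(n),\\
\ln\varepsilon&\ge-\frac n2\Big(\frac sK-1-\ln\frac sK\Big)+o(n).
\end{align*}
Write $y=1-1/s\in(0,1)$. Then \eqref{test} gives
$$
1-\limsup_{n\to\infty}\kappa_n(K)\ge q(y):=\frac{y\ln K-(\ln K-1+1/K)}{y^2}.
$$

The function $q$ is strictly increasing up to the point
$$
y_*=\frac{2(\ln K-1+1/K)}{\ln K}
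$$
and strictly decreasing afterwards. Because $\ln K>2\frac{K-1}{K+1}$, we have $y_*>1-1/K$. Since $q(1-1/K)=1-g(K)$, a slightly larger $y$ shows that $\limsup_n\kappa_n(K)<g(K)$.

If $1<K<K_*$, then $y_*<1$ and
$$
q(y_*)=\frac{(\ln K)^2}{4(\ln K-1+1/K)}>q(1)=1-\frac1K .
$$
This is \eqref{mid}.
\end{proof}

\begin{remark}\label{nec}
Let $\Psi\ge0$ be continuous with $\ln(1+\Psi(x))=o(|x|^2)$ at infinity, and let $A>\int\Psi\,d\gamma$. Then \eqref{H1} fails, for every $\kappa>0$, on the class of centered $\mu\in\cP$ with $\int\Psi\,d\mu\le A$. Indeed, for any $K>1$ the measures used in part 2 satisfy $\mu\le\gamma+\mathbf 1_{\{|x|\ge R-1\}}\gamma_K$. They therefore belong to this class for large $R$, which forces $\kappa\le1/K$. This applies to the fourth moment in \cite{In}, and also to exponential moments.
\end{remark}

\begin{proof}[Proof of Theorem \ref{renyi}]
Apply Theorem \ref{loc} with $K=1/r$ and $\phi=(1-r)\ln\mu$. For this choice,
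$$
\frac n2\ln K+M_K(\phi)=\ln\sup_a\int(\gamma^a)^r\mu^{1-r}dx-(1-r)\frac n2\ln(2\pi).
$$
Dividing \eqref{locineq} by $1-r$ and using \eqref{euc} gives \eqref{ren}.

To see that the constant is optimal, let $\mu=\frac12(\gamma+\gamma^{b})$ with $b\in\R^n$. Then $\J(\mu)\le\J(\gamma)$ and $h(\mu)\le h(\gamma)+\ln2$, so $\delta(\mu)\le\ln2$; compare \cite[Proposition 5]{ELS}. On the other hand,
$$
\int(\gamma^a)^r\mu^{1-r}dx\le2^{r-1}\Big(e^{-r(1-r)|a|^2/2}+e^{-r(1-r)|a-b|^2/2}\Big).
$$
Hence $\inf_aD_r(\gamma^a\|\mu)\ge\ln2-o(1)$ as $|b|\to\infty$.

Next, \eqref{ren} with $r=\frac18$ and Jensen's inequality with respect to $\mu$ give
$$
e^{-7\delta(\mu)/8}\le\sup_a\int(\gamma^a)^{1/8}\mu^{7/8}dx\le\sup_a\Big(\int\sqrt{\gamma^a\mu}\,dx\Big)^{1/4}.
$$
The last integral is the scalar product in $L^2(\gamma)$ of the unit vectors $\sqrt f$ and $e^{a\cdot x/2-|a|^2/4}$. The left side of \eqref{seven} therefore equals $1-\sup_a(\int\sqrt{\gamma^a\mu}\,dx)^2$, and \eqref{seven} follows.

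Finally, suppose $1/K_*<r<1$, so that $\ln(1/r)<2(1-r)$. For a bounded $\rho\in\cP$, set $\mu_L=L^{-n}\rho(\cdot/L)$. The bound $\mu_L\le L^{-n}\|\rho\|_\infty$ gives, for every $a$,
$$
D_r(\gamma^a\|\mu_L)\ge n\ln L-\ln\|\rho\|_\infty-\frac n2\ln(2\pi)-\frac{n\ln(1/r)}{2(1-r)} .
$$
By \eqref{euc},
$$
\limsup_{L\to\infty}\Big(\delta(\mu_L)-\inf_aD_r(\gamma^a\|\mu_L)\Big)\le h(\rho)+\ln\|\rho\|_\infty-n\Big(1-\frac{\ln(1/r)}{2(1-r)}\Big).
$$
Take $\sqrt\rho$ to be a normalized smooth cutoff close to the indicator of a ball. Then $h(\rho)+\ln\|\rho\|_\infty$ is as small as we wish, and the right side is negative. Thus \eqref{ren} fails for large $L$.
\end{proof}

\end{document}
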